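# Near-Minimax Graph Signal Inference with Narrowband Spectral Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kar, Turhan and Vural model partially observed signals on $M$ graphs with $J$ narrowband spectral kernels and bound the estimation error at the missing nodes. Their bound contains an unspecified constant that does not decrease with the data size. We first sharpen their theorem under its own assumptions. We then construct an estimator for which the constant term is the smallest possible, namely the mean squared error of the Bayes-optimal interpolator that knows the true kernels. With $K$ signals on each of $M$ arbitrary $N$-node graphs and spectral discrepancy $\Delta$, its excess error is of order $J/(MKN)+\min\{\Delta^2,J/(KN)\}$ up to logarithmic factors, at a fixed sampling rate and signal-to-noise ratio. We also prove a matching minimax lower bound. It follows that, in the worst case, joint learning on several graphs ceases to improve the rate at $K\approx J/(N\Delta^2)$.

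## I. Introduction

Network measurements often have their energy in a few separate bands of the graph spectrum, and they are seldom available at all nodes. Kar, Turhan and Vural [1] describe such data with dictionaries generated by $J$ Gaussian spectral kernels. Their Spectral Graph Kernel Learning (SGKL) algorithm fits the kernels to incomplete signals on $M$ graphs and fills in the missing entries by sparse coding.

The main theorem of [1] bounds the expected error on the missing entries by the sum of three terms: the training error, an assumed constant $\mathcal E$, and a deviation term. Since $\mathcal E$ does not decrease with the data size, the theorem does not tell whether the reconstruction approaches the best possible one. The accompanying criterion for preferring joint to individual learning compares two upper bounds, so it is not known to be necessary.

In this paper we determine the cost of not knowing the kernels, up to logarithmic factors. Theorem 1 keeps the algorithm and assumptions of [1] and obtains a faster rate with exponential confidence. Theorem 2, our main result, gives a new estimator that approaches the Bayes error on arbitrary graphs. When the graphs share their kernels, the excess error is inversely proportional to the total number of *entries*, although the entries of a signal are dependent and non-Gaussian. No incoherence, identifiability or correlation decay is assumed, and the result applies even to one signal on one large graph. Theorem 3 shows that the rate is optimal in the number of kernels, graphs, signals and nodes, and in the discrepancy.

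Section II reviews earlier work, and Section III recalls the model. The estimator is defined in Section IV and analyzed in Section V. Section VI shows why a new estimator and a sampling condition are needed, and Section VII concludes. The proofs are in the appendices.

## II. Related Work

The closest work is [1], whose model builds on the parametric dictionaries of [2]. Uniform convergence for dictionary learning is studied in [3], [4], and the stability of the Lasso under dictionary perturbations in [5]. Theorem 1 adapts these standard techniques. They treat a whole signal as one sample, and hence do not give the factor $1/N$ in Theorem 2. Wiener interpolation on graphs [6] and the spectral responses shared across networks in [7] concern linear estimators, whereas our benchmark is the nonlinear conditional mean.

Rates consisting of a pooled term plus a capped discrepancy term are known for parameter estimation in multi-task learning; see Duan and Wang [8]. In our problem the parameters need not be identifiable, and the loss is measured at missing entries. Leave-one-out bounds for aggregation are given in [9], [10], the latter through the stability of exponential weights. We use stability too. In those works, however, each expert has fixed predictions, while here its prediction at one node depends on the values at the other nodes.

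Our proof passes from likelihoods to scores, as in the empirical Bayes analysis of Jiang and Zhang [11] and its extensions [12], [13]. We borrow from [11] the idea of a recursion over higher derivatives. The multivariate comparison in [12] loses a factor of the dimension, so we prove a version adapted to log-concave signals. It uses the heat flow identities in [14] and Appell polynomials, which also appear in recent work on log-concave measures [15]. The treatment of tempered posteriors follows Zhang [16], the passage from scores to means uses Stein's kernel [17], and the lower bound uses Assouad's method [18].

## III. Graph Signal Model

### A. Graph Dictionary Model

For $m=1,\dots,M$, let $\mathcal G^m$ be an undirected weighted graph with $N^m$ nodes and normalized Laplacian $L^m$. A vector $\psi=(\mu_1,\dots,\mu_J,s_1,\dots,s_J)$ defines kernels and dictionaries by
$$\hat g_j(\lambda)=e^{-(\lambda-\mu_j)^2/s_j^2},\qquad D_j^m(\psi)=\hat g_j(L^m),\qquad D^m(\psi)=[D_1^m(\psi)\ \cdots\ D_J^m(\psi)].$$
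As in [1], $\psi$ lies in a compact set $\Psi$ without zero scales. We may therefore take $s_j\ge s_{\min}>0$. Put $\rho=\operatorname{diam}(\Psi)/s_{\min}$.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor. The letter $C$ denotes absolute constants.

The gradient of $\hat g_j(\lambda)$ in $(\mu_j,s_j)$ has norm at most $\sqrt2/s_{\min}$. Hence
$$\sum_{j=1}^J\|D_j^m(\psi)-D_j^m(\psi')\|^2\le 2\|\psi-\psi'\|^2/s_{\min}^2. \tag{1}$$
By comparing volumes, $\Psi$ contains a net $\mathcal C_\epsilon$ of radius $\epsilon s_{\min}$ with
$$|\mathcal C_\epsilon|\le(1+2\rho/\epsilon)^{2J}. \tag{2}$$

### B. Signal Model

Graph $\mathcal G^m$ carries the signals
$$y_i^m=D^m(\psi^m)x_i^m+w_i^m,\qquad i=1,\dots,K^m, \tag{3}$$
where $\psi^m\in\Psi$ is unknown. The entries of $x_i^m$ have the Laplace density $e^{-|x|/\delta}/(2\delta)$, those of $w_i^m$ are $\mathcal N(0,\sigma^2)$, and all of them are independent.

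Let $G\ge1$ be a known bound on $\max_m\|D^m(\psi^m)\|^2$. One can always take $G=J$, and $G=O(1)$ when the bands have bounded overlap. We measure the signal-to-noise ratio by
$$\kappa=1+G\delta^2/\sigma^2. \tag{4}$$
Every signal entry has variance at most $\nu=2\kappa\sigma^2$.

The discrepancy of graph $m$ from a common vector $\psi_C\in\Psi$ is defined by
$$\Delta_m^2=\|D^m(\psi^m)-D^m(\psi_C)\|_F^2/N^m. \tag{5}$$
The assumption $\|\psi^m-\psi_C\|\le\Delta_\psi$ of [1] implies $\Delta_m\le\sqrt2\Delta_\psi/s_{\min}$ by (1).

## IV. Proposed Method for Graph Signal Inference

### A. Problem Formulation

Stack all signals into $y\in\mathbb R^n$, where $n=\sum_mK^mN^m$. We observe the subvector $y_\Omega$ on a random index set $\Omega$ independent of $y$. The error of an estimator $\hat y$ is
$$\mathrm{MSE}(\hat y)=\frac1nE\sum_{a\notin\Omega}(\hat y_a-y_a)^2 .$$
It is minimized by the oracle $y_a^\star=E[y_a\mid\Omega,y_\Omega]$, which uses the true parameters. By orthogonality, the excess error is
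$$\mathcal X(\hat y)=\mathrm{MSE}(\hat y)-\mathrm{MSE}(y^\star)=\frac1nE\sum_{a\notin\Omega}(\hat y_a-y_a^\star)^2. \tag{6}$$

We assume that each entry is observed with probability at least $p\in(0,1)$, given the rest of the sampling pattern. That is,
$$P(\Omega=A\setminus\{a\})\le\frac{1-p}{p}P(\Omega=A)\quad\text{for all }A\text{ and }a\in A. \tag{7}$$
This covers independent sampling with arbitrary rates of at least $p$. It remains true after conditioning on every signal having an observed entry.

### B. Construction of the Estimator

We treat $\delta$ and $\sigma$ as known and rescale the data so that $\sigma=1$. Set
$$\ell=\lceil4\log(3\kappa Jn(1+\rho))\rceil,\qquad b=2\sqrt\kappa\,\ell,\qquad\beta=\frac1{3000\kappa\ell^3}. \tag{8}$$

Let $\mathcal C=\mathcal C_{e^{-\ell}}$. A candidate $\theta\in\Theta=\mathcal C^M$ assigns a parameter vector to each graph. We define a prior $\pi$ on $\Theta$ by first drawing a center uniformly from $\mathcal C$. Each graph then independently takes this center with probability $M/(M+1)$, and otherwise takes a fresh uniform element of $\mathcal C$.

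For an index set $A$, let $e^{-V_\theta^A}$ be the density of $y_A$ under $\theta$, and let $z$ be the noiseless part of $y_A$. Differentiation gives
$$\nabla V_\theta^A(u)=u-E_\theta[z\mid y_A=u],\qquad 0\preceq\nabla^2V_\theta^A(u)=I-\operatorname{Cov}_\theta(z\mid y_A=u)\preceq I. \tag{9}$$
The lower bound holds because linear images and convolutions of log-concave laws are log-concave [19]. The function $V_\theta^A$ is also even.

**Algorithm 1.** For each missing index $a$:

1. Let $f_\theta(u)=V_\theta^{\Omega\cup\{a\}}(y_\Omega,u)$, where $u\in\mathbb R$ is a trial value of $y_a$.
2. Keep the candidates $\Theta_a=\{\theta:|f_\theta'(0)|\le3b\}$.
3. Form probability weights $\tilde\omega_\theta\propto\pi_\theta e^{-\beta f_\theta(0)}$ on $\Theta_a$, and let $U=\sum_{\theta\in\Theta_a}\tilde\omega_\theta f_\theta$. If $\Theta_a$ is empty, let $U=0$.
4. Output
$$\hat y_a=\int_{-b}^bu\,e^{-U(u)}du\Big/\int_{-b}^be^{-U(u)}du .$$

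Step 2 makes the weights insensitive to the unknown value of $y_a$. Step 3 averages negative log-densities, which keeps $U$ convex. The algorithm does not use $p$, $\psi_C$ or $\Delta_m$.

## V. Theoretical Analysis

We begin in the setting of [1], where (7) is not assumed. Each signal is observed through a selection matrix $S_i^m$ with $R_i^m\ge1$ rows. These matrices are independent of each other and of the signals, and identically distributed on each graph. SGKL codes each signal as
$$\tilde x_i^m(\psi)\in\arg\min_x\ \|S_i^my_i^m-S_i^mD^m(\psi)x\|^2+\eta\|x\|_1, \tag{10}$$
where $\eta=\eta_x/\eta_w>0$ in the notation of [1].

Let $e_i^m(\psi)$ be the norm of the resulting residual on the observed nodes, divided by $R_i^m$. Define $\bar e_i^m(\psi)$ in the same way on the missing nodes. Let
$$Z(\psi)=\frac1M\sum_{m=1}^M\frac1{K^m}\sum_{i=1}^{K^m}e_i^m(\psi),\qquad \mathcal R(\psi)=EZ(\psi),$$
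and define $\bar{\mathcal R}(\psi)$ likewise from $\bar e_i^m$. In these expectations $\psi$ is held fixed.

Two assumptions are made in [1]:

- **(A1)** $|E\bar e_i^m(\psi)-Ee_i^m(\psi)|\le\mathcal E$ for all $m$ and $\psi$.
- **(A2)** At the learnt vector $\tilde\psi$, the expected average error on the missing entries of the training signals is at most the error $\bar{\mathcal R}(\tilde\psi)$ on fresh signals.

Theorem 1 of [1] bounds the former error by $Z(\tilde\psi)+\mathcal E+(2+\tau)\varepsilon$, with probability at least
$$1-\tau-\frac{\mathcal N_{\tau\varepsilon}}{M^2\varepsilon^2}\sum_{m}\frac{C_R^m}{K^m}. \tag{11}$$
Here $\mathcal N_{\tau\varepsilon}$ is a covering number of $\Psi$, and $C_R^m\ge E[(R_1^m)^{-2}]\,(2N^m\sigma^2+4(JN^m\delta)^2)$. Our first result sharpens this statement.

**Theorem 1.** *Define $n_e$ by $1/n_e=M^{-2}\sum_mE[1/R_1^m]/K^m$. For $0<\tau<1$, let*
$$\varepsilon_\tau=\sqrt{\frac{\nu}{n_e}}\left(1+\sqrt{4J\log\Big(1+\frac{24\rho\sqrt\nu\,n_e}{\eta}\Big)+2\log\frac1\tau}\right).$$
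*With probability at least $1-\tau$, we have $\mathcal R(\psi)\le Z(\psi)+\varepsilon_\tau$ for all $\psi\in\Psi$. On this event, under (A1) and (A2), the expected average error of SGKL on the missing entries is at most $Z(\tilde\psi)+\mathcal E+\varepsilon_\tau$.*

Theorem 1 is proved in Appendix A. With $K$ signals per graph and $R$ observations per signal, $n_e=MKR$. For covering numbers growing as $\varepsilon^{-Q}$, (11) gives accuracy $(MK)^{-1/(Q+2)}$ [1, App. G]. Theorem 1 gives $(MK)^{-1/2}$ up to a logarithm, and its dependence on $1/\tau$ is logarithmic instead of polynomial. Its variance factor is smaller as well, since $\nu E[1/R_1^m]\le C_R^m$ for $G\le J$.

The term $Z(\tilde\psi)+\mathcal E$ remains, and Section VI shows that sparse coding need not reach the optimal error. Our main result shows that Algorithm 1 does reach it, without (A1) or (A2).

**Theorem 2.** *Assume (3) and (7). For all graphs, all $K^m\ge1$ and every $\psi_C\in\Psi$, Algorithm 1 satisfies*
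$$\mathrm{MSE}(\hat y)\le\mathrm{MSE}(y^\star)+C\kappa^3\ell^{10}\,\frac{1-p}{p\,n}\left[\sigma^2J+\sum_{m=1}^M\min\{\delta^2K^mN^m\Delta_m^2,\ \sigma^2J\}\right].$$
*In particular, if $K^m=K$, $N^m=N$ and $\Delta_m\le\Delta$ for all $m$, then*
$$\mathcal X(\hat y)\le C\kappa^3\ell^{10}\,\frac{1-p}{p}\left[\frac{\sigma^2J}{MKN}+\min\Big\{\delta^2\Delta^2,\frac{\sigma^2J}{KN}\Big\}\right]. \tag{12}$$

The proof is in Appendix B. Since $y^\star$ is optimal, $\mathrm{MSE}(y^\star)$ may be replaced by the error of any other method, including SGKL supplied with the true kernels and the best weights. The discrepancy term is capped for each graph separately, so a graph unrelated to the others costs only the price of learning its own kernels.

The theorem also controls the unsquared criterion of [1], which we set to zero when no entry is missing. For signals with $R$ observed entries, where $R$ is identically distributed across signals, the triangle and Cauchy–Schwarz inequalities show that its expected averages for $\hat y$ and $y^\star$ differ by at most
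$$\big(N\,\mathcal X(\hat y)\,E[(N-R)^{-2}1_{R<N}]\big)^{1/2}.$$
For independent sampling at a fixed rate, fixed $\kappa$ and $\Delta=0$, this is of order $\sigma N^{-1}\sqrt{J/(MK)}$ up to logarithms.

We next show that both terms in (12) are necessary.

**Theorem 3.** *Let the entries be observed independently with probability $p\in(0,1)$. There is $c>0$, depending only on $p$ and $\delta/\sigma$, with the following property. For every $J$ and every multiple $N$ of $4J$, there are an $N$-node graph and a domain $\Psi$, with $\rho\le\sqrt J$ and $G=2$, such that on $M$ copies of this graph with $K$ signals each,*
$$\inf_{\hat y}\ \sup\ \mathcal X(\hat y)\ge c\,\sigma^2\left[\frac J{MKN}+\min\Big\{\Delta^2,\frac J{KN}\Big\}\right]$$
*for all $M,K\ge1$ and $\Delta\ge0$. The infimum is over all estimators. The supremum is over $\psi_C,\psi^1,\dots,\psi^M\in\Psi$ with $\max_m\Delta_m\le\Delta$.*

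Call an estimator *individual* if its output on each graph uses only the data of that graph.

**Corollary 1.** *In the setting of Theorem 3, let $\mathcal X_{\rm joint}$ and $\mathcal X_{\rm ind}$ be the minimax excess errors over all estimators and over individual estimators. Up to constants depending on $p$ and $\delta/\sigma$, and powers of $\log(MKN)$,*
$$\mathcal X_{\rm ind}\approx\frac{\sigma^2J}{KN},\qquad\frac{\mathcal X_{\rm joint}}{\mathcal X_{\rm ind}}\approx\frac1M+\min\Big\{1,\frac{KN\Delta^2}{J}\Big\}.$$

Theorem 3 and Corollary 1 are proved in Appendix C.

**Remark 1.** Remark 1 of [1] favors joint learning when $K<O(1/\Delta_\psi^2)$. Corollary 1 confirms this exponent, identifies the dependence on $J$ and $N$, and supplies a converse. Up to logarithms, the full gain of a factor $M$ is available when $K\le J/(MN\Delta^2)$. The gain then decreases until $K=J/(N\Delta^2)$. Beyond that point, no way of sharing data improves the worst-case rate.

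## VI. Examples

Both examples use a graph with a single edge and $J=1$. Let $\psi_+=(0,1)$ and $\psi_-=(2,1)$. Then
$$D(\psi_\pm)=\begin{bmatrix}c&\pm d\\\pm d&c\end{bmatrix},\qquad c=\frac{1+e^{-4}}2,\quad d=\frac{1-e^{-4}}2 .$$
For a signal with entries $(y_1,y_2)$, write $E[y_2\mid y_1]=\pm f(y_1)$. Gaussian smoothing makes $f$ real analytic. It is nonzero because $\operatorname{Cov}(y_1,y_2)=\pm4\delta^2cd$.

The function $f$ is not linear. Indeed, under $\psi_+$, the identity $f(r)=\gamma r$ would give $E[y_2e^{ity_1}]=\gamma E[y_1e^{ity_1}]$. Dividing by $itE[e^{ity_1}]$, this reads
$$\sum_{q\in\{c,d\}}\frac{2\delta^2cd}{1+\delta^2q^2t^2}=\gamma\Big(\sigma^2+\sum_{q\in\{c,d\}}\frac{2\delta^2q^2}{1+\delta^2q^2t^2}\Big).$$
Letting $t\to\infty$ forces $\gamma=0$, a contradiction.

*1) Sparse coding does not reach the Bayes error.* Let the true parameter be $\psi_+$, and sample independently at rate $p$. When only node 1 is observed, (10) predicts $y_2$ by $\gamma\operatorname{sign}(y_1)(|y_1|-t)_+$, where $(\gamma,t)\in[-1,1]\times[0,\infty]$ depends on $\psi$ and $\eta$. This family is compact in $L^2$. It does not contain $f$, which is analytic and nonlinear. The uniform law of large numbers and Fatou's lemma give $\liminf_{K\to\infty}\mathcal X>0$, however $\psi$ and $\eta$ are chosen from the data. Thus Theorem 2 is false for the version of SGKL analyzed in [1].

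*2) Condition (7) cannot be dropped.* Suppose that exactly one node of each signal is observed. The data then have the same law under $\psi_+$ and $\psi_-$, while the oracle predictions have opposite signs. Hence every estimator has $\mathcal X\ge\frac12Ef(y_1)^2$ under one of the two, for all $M$ and $K$.

## VII. Conclusion

We have determined the minimax excess error of interpolation in the narrowband kernel model, up to logarithmic factors, together with the data size at which joint learning stops improving the rate. The lower bound concerns worst-case graphs, and we do not claim that the dependence on $\kappa$, $p$ or $\ell$ is optimal. Algorithm 1 requires a net of size exponential in $J$ and high-dimensional integrals. Finding a practical method with the same guarantee remains open.

## Appendix A: Proof of Theorem 1

Let $\epsilon=\eta/(12\sqrt\nu\,n_e)$, and suppose that $\|\psi-\psi'\|\le\epsilon s_{\min}$. Consider one signal with observed part $u\in\mathbb R^R$. Let $B,B'$ be the two dictionaries restricted to the observed rows, $x,x'$ the solutions of (10), and $r,r'$ their residuals. By (1), corresponding columns of $B$ and $B'$ differ by at most $\sqrt2\epsilon$ in norm.

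Comparison with the zero code and the optimality conditions give
$$\|r\|^2+\eta\|x\|_1\le\|u\|^2,\qquad\|B^Tr\|_\infty\le\eta/2,\qquad\langle Bx,r\rangle=\eta\|x\|_1/2,$$
and likewise for the primed quantities. Therefore
$$\langle u-r,r'-r\rangle=\langle x,B^Tr'\rangle-\tfrac\eta2\|x\|_1\le\sqrt2\epsilon\|r'\|\|x\|_1\le\sqrt2\epsilon\|u\|^3/\eta .$$
Adding the symmetric inequality gives $\|r-r'\|^2\le2\sqrt2\epsilon\|u\|^3/\eta$. Thus
$$|e(\psi)-e(\psi')|\le\xi:=(2\sqrt2\epsilon/\eta)^{1/2}\|u\|^{3/2}/R .$$
Given the selection matrix, $E\|u\|^{3/2}\le(\nu R)^{3/4}$. Since $R\ge1$, the choice of $\epsilon$ yields $2E\xi\le\sqrt{\nu/n_e}$.

For $\psi'\in\mathcal C_\epsilon$, put $X_i^m=(e_i^m(\psi')-\xi_i^m)_+$ and $X=\sum_{m,i}X_i^m/(MK^m)$. Every $\psi$ within distance $\epsilon s_{\min}$ of $\psi'$ satisfies $X_i^m\le e_i^m(\psi)\le X_i^m+2\xi_i^m$. Hence
$$\mathcal R(\psi)-Z(\psi)\le EX-X+\sqrt{\nu/n_e}.$$

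The variables $X_i^m$ are independent and nonnegative, with $E(X_i^m)^2\le\nu E[1/R_1^m]$. The inequality $e^{-s}\le1-s+s^2/2$ for $s\ge0$ gives $Ee^{t(EX-X)}\le e^{t^2\nu/(2n_e)}$ for $t\ge0$. Consequently,
$$P(EX-X\ge s)\le e^{-n_es^2/(2\nu)}.$$
A union bound over $\mathcal C_\epsilon$, using (2), proves the first claim. Assumption (A1) gives $\bar{\mathcal R}\le\mathcal R+\mathcal E$, and (A2) then gives the second. $\square$

## Appendix B: Proof of Theorem 2

By scaling, take $\sigma=1$. We repeatedly use $e^{-\ell/2}\le(3\kappa Jn)^{-2}$.

Fix a nonempty deterministic index set $A$. Write $V_\theta=V_\theta^A$, and let $e^{-V}$ be the true density of $y_A$. Let $\mathrm{KL}_\theta=E[V_\theta(y_A)-V(y_A)]$ be the Kullback–Leibler divergence. Define probability weights $\omega_\theta(u)\propto\pi_\theta e^{-\beta V_\theta(u)}$ on all of $\Theta$, and set
$$\Gamma_a(u)=\sum_\theta\omega_\theta(u)\big(\partial_aV_\theta(u)-\partial_aV(u)\big)^2,\qquad\Gamma=\sum_{a\in A}\Gamma_a .$$
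We need two lemmas, which are proved in Appendices D and E.

**Lemma 1.** *For every $\theta_0\in\Theta$,*
$$E\,\Gamma(y_A)\le200\ell^2\,\mathrm{KL}_{\theta_0}+C\kappa\ell^5\big(1+\log(1/\pi_{\theta_0})\big).$$

**Lemma 2.** *Let $U$ be convex and $C^1$ on $[-b,b]$, and let $\bar u$ be the mean of the density proportional to $e^{-U}$ on this interval. For every positive $C^1$ density $q=e^{-W}$ on $\mathbb R$,*
$$\Big(\int_{-b}^b(u-\bar u)\,q\,du\Big)^2\le4b^4\int_{-b}^b(U'-W')^2q\,du .$$

*Step 1: Tails.* Each $y_a$ is a standard Gaussian plus a combination of Laplace variables whose coefficient vector has squared norm at most $G$. The product formula for its moment generating function gives $Ee^{\pm y_a/(2\sqrt\kappa)}\le e^{1/2}$. Also, $Ey_a^4\le6(Ey_a^2)^2\le24\kappa^2$.

By (9), $v_a:=\partial_aV(y_A)$ is the conditional mean of the noise at $a$ given $y_A$. It therefore obeys the same bounds, by Jensen's inequality. For $Y=y_a$ and for $Y=v_a$, the Markov and Cauchy–Schwarz inequalities give
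$$E[Y^21_{|Y|>b}]\le(24\kappa^2\cdot2e^{1/2-\ell})^{1/2}\le1/n. \tag{13}$$

*Step 2: Removing one entry.* Fix $a\in A$, and run Algorithm 1 with observed set $A\setminus\{a\}$. We claim that, whenever $|y_a|\le b$,
$$(U'(y_a)-v_a)^2\le50\,\Gamma_a(y_A)+25\,v_a^21_{|v_a|>b}. \tag{14}$$
By (9), each $f_\theta'$ is 1-Lipschitz. Hence $|f_\theta'|\le4b$ on $[-b,b]$ for $\theta\in\Theta_a$, whereas $|f_\theta'(y_a)|>2b$ for $\theta\notin\Theta_a$. In particular, $|U'(y_a)|\le4b$. Write $\omega_\theta=\omega_\theta(y_A)$ and $\omega(\Theta_a)=\sum_{\theta\in\Theta_a}\omega_\theta$. There are three cases.

- If $|v_a|>b$, the left side of (14) is at most $25v_a^2$.
- If $|v_a|\le b$ and $\omega(\Theta_a)<1/2$, the discarded candidates contribute at least $b^2/2$ to $\Gamma_a$. The left side is at most $25b^2\le50\Gamma_a$.
- Otherwise $\omega(\Theta_a)\ge1/2$. Since $|f_\theta(y_a)-f_\theta(0)|\le4b^2$ on $\Theta_a$, we have $\tilde\omega_\theta\le e^{8\beta b^2}\omega_\theta/\omega(\Theta_a)\le2e\,\omega_\theta$. By Jensen's inequality, the left side is at most $2e\,\Gamma_a$.

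This proves (14).

*Step 3: From scores to predictions.* Let $\hat y_a$ be the output in Step 2, and put
$$d(a,A)=E\big(\hat y_a-E[y_a\mid y_{A\setminus\{a\}}]\big)^2 .$$
Condition on $y_{A\setminus\{a\}}$. Then $U$ is a fixed convex function, and the conditional density $e^{-W}$ of $y_a$ satisfies $W'(y_a)=v_a$.

Split the conditional mean of $y_a-\hat y_a$ according to whether $|y_a|\le b$. Apply Lemma 2 to the first part, and $|y_a-\hat y_a|\le2|y_a|$ to the second. This gives
$$d(a,A)\le8b^4E\big[(U'(y_a)-v_a)^21_{|y_a|\le b}\big]+8E\big[y_a^21_{|y_a|>b}\big].$$
Summing over $a$ and using (13) and (14), we obtain
$$\sum_{a\in A}d(a,A)\le400\,b^4\big(E\,\Gamma(y_A)+1\big). \tag{15}$$

*Step 4: Choice of $\theta_0$.* Let $\mathcal M=\{m:\delta^2K^mN^m\Delta_m^2>J\}$. Let $\theta_0^m$ be a nearest point of $\mathcal C$ to $\psi^m$ if $m\in\mathcal M$, and to $\psi_C$ otherwise. By (2), $\log|\mathcal C|\le4J\ell$. The definition of the prior gives
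$$\pi_{\theta_0}\ge e^{-1}|\mathcal C|^{-1}\big((M+1)|\mathcal C|\big)^{-|\mathcal M|},$$
so that $\log(1/\pi_{\theta_0})\le1+5J\ell(1+|\mathcal M|)$.

Revealing the coefficients and all signal entries can only increase the divergence. Given the coefficients, both laws are Gaussian with identity covariance. Using (1), we get
$$\mathrm{KL}_{\theta_0}\le\delta^2\sum_mK^m\|D^m(\psi^m)-D^m(\theta_0^m)\|_F^2\le2\delta^2\sum_{m\notin\mathcal M}K^mN^m\Delta_m^2+4\delta^2ne^{-2\ell}. \tag{16}$$
The last term is at most 1, because $\delta^2\le\kappa$. Since $b^4=16\kappa^2\ell^4$, Lemma 1 and (15) give, for every $A$,
$$\sum_{a\in A}d(a,A)\le C\kappa^3\ell^{10}\Big[J+\sum_m\min\{\delta^2K^mN^m\Delta_m^2,J\}\Big]. \tag{17}$$

*Step 5: Averaging over the sampling pattern.* By (6), the independence of $\Omega$ and $y$, and (7),
$$n\mathcal X(\hat y)=\sum_A\sum_{a\in A}P(\Omega=A\setminus\{a\})\,d(a,A)\le\frac{1-p}p\sum_AP(\Omega=A)\sum_{a\in A}d(a,A).$$
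Inserting (17) and restoring $\sigma$ proves the theorem. $\square$

## Appendix C: Proofs of Theorem 3 and Corollary 1

Take $\sigma=1$.

*Step 1: The graph.* Choose distinct $\lambda_1,\dots,\lambda_J\in(0,1)$. A cycle of type $j$ has four nodes. Its edges $\{1,2\},\{3,4\}$ have weight $1-\lambda_j/2$, and its edges $\{2,3\},\{4,1\}$ have weight $\lambda_j/2$. Its Laplacian has eigenvalues $0,\lambda_j,2-\lambda_j,2$, and the eigenvector for $\lambda_j$ is $u=(1,1,-1,-1)^T/2$. The graph is the disjoint union of $N/(4J)$ cycles of each type.

Let $\Psi$ consist of the vectors with $s_j=s$ and $\mu_j=\lambda_j+st_j$, where $t\in\mathcal T^J$. The compact interval $\mathcal T$, of length $|\mathcal T|\le1$, and the scale $s$ are chosen below. Note that $\rho\le\sqrt J$.

Let $B_j(t)$ be the $4\times4J$ dictionary of a cycle of type $j$. We have $\hat g_j(\lambda_j)=e^{-t_j^2}$. At every other eigenvalue of the graph, $\hat g_j$ and its derivative in $t_j$ tend to zero uniformly on $\mathcal T$ as $s\to0$. Hence $B_j(t)$ converges in $C^1(\mathcal T^J)$ to the matrix whose only nonzero block is $e^{-t_j^2}uu^T$, in position $j$.

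*Step 2: Separation of the oracles.* For a signal $Bx+w$ on one cycle, the conditional mean of entry 2, given that entry 1 equals $r$, is
$$f_B(r)=\frac{E[(Bx)_2\,\varphi(r-(Bx)_1)]}{E[\varphi(r-(Bx)_1)]},$$
where $\varphi$ is the standard normal density. By dominated convergence, $\Phi(B)=\int_0^1f_B(r)dr$ is a $C^1$ function of $B$.

At the limiting matrix, $(Bx)_1=(Bx)_2=e^{-t_j^2}\xi$, where $\xi$ is distributed as the average of four independent Laplace variables. There $\Phi$ equals a function $\Phi_0(t_j)$ that depends only on $\delta$. In this case $f_B$ is odd, and its derivative is a positive posterior variance, so $\Phi_0>0$. Moreover, $\Phi_0(t_j)\to0$ as $t_j\to\infty$. Thus $\Phi_0$ is not constant, and we can choose $\mathcal T$ of positive length and $c_1>0$, depending only on $\delta$, with $|\Phi_0'|\ge2c_1$ on $\mathcal T$.

Let $D(t)$ be the dictionary of the whole graph. Fix $s$ so small that, on $\mathcal T^J$ and for all $j$,
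$$|\partial_{t_j}\Phi(B_j(t))|\ge c_1,\qquad\|\partial_{t_j}D(t)\|_F^2\le N/J,\qquad\|D(t)\|^2\le2. \tag{18}$$
This is possible because the limits of the last two quantities are at most $N/(4J)$ and $1$. By Jensen's inequality, the density of entry 1 is at least $c_2=(2\pi)^{-1/2}e^{-(1+4\delta^2)/2}$ on $[0,1]$.

*Step 3: Two priors.* Let $t_j^m=\min\mathcal T+\epsilon\chi_j^m$, with uniform bits $\chi_j^m\in\{0,1\}$. Put $c_3=\min\{|\mathcal T|^2,1/(2\delta^2)\}$, and consider two priors:

- **(i)** There are $J$ independent bits shared by all graphs, and $\epsilon^2=c_3J/(MKN)$.
- **(ii)** All $MJ$ bits are independent, and $\epsilon^2=c_3\min\{\Delta^2,J/(KN)\}$.

Under (i) the discrepancy is zero. Under (ii), let $\psi_C$ correspond to all bits being zero. Each block of $D(t)$ depends on one coordinate of $t$, so (18) gives $\Delta_m\le\epsilon\le\Delta$. Both priors are therefore admissible.

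Under either prior, the two laws of $y$ that differ in one bit have divergence at most $\delta^2c_3\le1/2$. This follows from (18) and the first inequality in (16). By Pinsker's inequality, their total variation distance is at most $1/2$.

*Step 4: The error at one node.* Fix one signal and one cycle of type $j$. Condition on all bits except the one that determines $t_j$ for this signal, and let $f_0,f_1$ be the two resulting functions $f_B$. By (18) and the Cauchy–Schwarz inequality,
$$\int_0^1(f_0-f_1)^2dr\ge c_1^2\epsilon^2 .$$

With probability $p(1-p)^3$, node 1 is the only observed node of this cycle. Under each of the two hypotheses, all other data are independent of the cycle, so the oracle at node 2 is $f_0$ or $f_1$. The two laws of the other data have a common part of mass at least $1/2$.

For any estimate $\hat y$ we have $(\hat y-f_0)^2+(\hat y-f_1)^2\ge(f_0-f_1)^2/2$. Integrate this over the common part and over $r\in[0,1]$. The contribution of node 2 to $n\mathcal X$, averaged over the bit, is then at least $p(1-p)^3c_2c_1^2\epsilon^2/8$.

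There are $n/4$ such nodes. The prior average of $\mathcal X$ is therefore at least $p(1-p)^3c_2c_1^2\epsilon^2/32$. Averaging the bounds for (i) and (ii) proves Theorem 3.

For Corollary 1, Theorems 2 and 3 determine $\mathcal X_{\rm joint}$. Applying Theorem 2 to each graph separately bounds $\mathcal X_{\rm ind}$ from above. For the lower bound, use shared bits with $\epsilon^2=c_3J/(KN)$. An individual estimator sees only $K$ signals, so the divergence for its data is again at most $1/2$, and Step 4 applies. $\square$

## Appendix D: Proof of Lemma 1

We use the following comparison, which is proved in Appendix F.

**Lemma 3.** *Let $P$ and $Q$ be convolutions of log-concave laws on $\mathbb R^d$ with $\mathcal N(0,I)$. For every integer $\ell\ge1$,*
$$E_P\|\nabla\log(dP/dQ)\|^2\le24\ell^2\,\mathrm{KL}(P\|Q)+2de^{-\ell}.$$

We also use two inequalities for an integrable, locally Lipschitz function $f$ of a standard Gaussian vector:
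$$Ee^{f-Ef}\le Ee^{\pi^2\|\nabla f\|^2/8},\qquad\quad Ee^{(f-Ef)^2/(4c^2)}\le\sqrt2\ \ \text{ if }f\text{ is }c\text{-Lipschitz}. \tag{19}$$
The first is the Maurey–Pisier inequality [20]. The second follows from the Gaussian concentration bound $Ee^{t(f-Ef)}\le e^{c^2t^2/2}$ [21] by integrating over $t\sim\mathcal N(0,1/(2c^2))$.

*Step 1: Truncation.* Write $Y=y_A=Bx+w$, where $x\in\mathbb R^{Jn}$, $\|B\|^2\le G$ and $\|B\|_F^2\le Gn$. Clip each entry of $x$ to $[-\delta\ell,\delta\ell]$ to obtain $x'$, and put $Y'=Bx'+w$. The entries of $x-x'$ are independent and centered, with variance $2\delta^2e^{-\ell}$. Hence
$$P(Y\ne Y')\le Jne^{-\ell},\qquad E\|Y-Y'\|^2\le2\kappa ne^{-\ell},\qquad E\|Y'\|^2\le E\|Y\|^2\le2\kappa n. \tag{20}$$

A Laplace variable is the image of a standard Gaussian $g$ under the odd map given by $\phi(t)=-\delta\log(2P(g>t))$ for $t\ge0$. The usual Gaussian tail bounds give $\phi(t)\ge\delta t^2/2$ and $\phi'(t)\le\delta(1+t)$. The clipped map is therefore $\delta(1+\sqrt{2\ell})$-Lipschitz. It follows that $Y'$ is a $c$-Lipschitz function of a standard Gaussian vector, with $c^2=6\kappa\ell$.

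*Step 2: One candidate.* Let $F_\theta=V_\theta-V$ and $H_\theta=\|\nabla F_\theta\|$. By (9) and evenness, $H_\theta$ is 1-Lipschitz and $H_\theta(u)\le\|u\|$. In particular,
$$|F_\theta(Y)-F_\theta(Y')|\le\max\{\|Y\|,\|Y'\|\}\,\|Y-Y'\|.$$
Then (20) and Lemma 3 give
$$|EF_\theta(Y')-\mathrm{KL}_\theta|\le1,\qquad EH_\theta(Y')^2\le2EH_\theta(Y)^2+2E\|Y-Y'\|^2\le48\ell^2\mathrm{KL}_\theta+1. \tag{21}$$

Put $\alpha=\beta/(200\ell^2)$. By (8), we have $\pi^2\beta^2c^2/2\le2\alpha$ and $4\alpha\le1/(4c^2)$. Abbreviate $F=F_\theta(Y')$ and $H=H_\theta(Y')$. Apply the first inequality of (19) to $-2\beta F$. Apply the second to $H$, using $H^2\le2(EH)^2+2(H-EH)^2$. This yields
$$Ee^{-2\beta F}\le e^{-2\beta EF}Ee^{2\alpha H^2},\qquad Ee^{2\alpha H^2}\le\sqrt2\,e^{4\alpha EH^2}.$$
By the Cauchy–Schwarz inequality, (21), and $192\alpha\ell^2\le\beta$,
$$Ee^{\alpha H^2-\beta F}\le\sqrt2\,e^{4\alpha EH^2-\beta EF}\le\sqrt2\,e^{4\alpha+\beta}\le2. \tag{22}$$

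*Step 3: All candidates.* The weights satisfy $\omega_\theta\propto\pi_\theta e^{-\beta F_\theta}$. Jensen's inequality gives, pointwise,
$$\alpha\Gamma\le\log\sum_\theta\omega_\theta e^{\alpha H_\theta^2}\le\log\sum_\theta\pi_\theta e^{\alpha H_\theta^2-\beta F_\theta}+\log\frac1{\pi_{\theta_0}}+\beta F_{\theta_0}.$$
Evaluate this at $Y'$ and take expectations. By (21), (22) and the concavity of the logarithm,
$$\alpha E\,\Gamma(Y')\le\log2+\log(1/\pi_{\theta_0})+\beta(\mathrm{KL}_{\theta_0}+1).$$
Finally, $\Gamma(u)\le\|u\|^2$ and $E\|Y\|^4\le24\kappa^2n^2$. Hence (20) gives
$$E\,\Gamma(Y)\le E\,\Gamma(Y')+E[\|Y\|^21_{Y\ne Y'}]\le E\,\Gamma(Y')+1 .$$
The lemma follows, since $\beta/\alpha=200\ell^2$ and $1/\alpha=C\kappa\ell^5$. $\square$

## Appendix E: Proof of Lemma 2

Define the Stein kernel
$$T(u)=e^{U(u)}\int_u^b(t-\bar u)e^{-U(t)}dt=e^{U(u)}\int_{-b}^u(\bar u-t)e^{-U(t)}dt .$$
The two expressions show that $T\ge0$ and $T(\pm b)=0$.

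If $u$ lies at or to the right of a minimizer of $U$, convexity gives $U(t)\ge U(u)$ for $t\ge u$. The first expression then yields $T(u)\le\int_{\bar u}^b(t-\bar u)dt\le2b^2$. To the left of the minimizer, the second expression gives the same bound.

Since $(Tq)'=T(U'-W')q-(u-\bar u)q$, integration gives
$$\int_{-b}^b(u-\bar u)\,q\,du=\int_{-b}^bT(U'-W')\,q\,du .$$
The Cauchy–Schwarz inequality completes the proof. $\square$

## Appendix F: Proof of Lemma 3

*Step 1: Derivatives of a posterior mean.* Let $z$ be log-concave, let $w\sim\mathcal N(0,I)$ be independent of it, and put $m(u)=E[z\mid z+w=u]$. We show that
$$\|\nabla^km_i(u)\|_F\le k!\qquad\text{for all }u,\ i\text{ and }k\ge1. \tag{23}$$

Let $E_u$ denote posterior expectation. The posterior is a log-concave law multiplied by $e^{-\|z-u\|^2/2}$. The Brascamp–Lieb inequality [19], applied on the affine hull of its support, gives $\operatorname{Var}_uf\le E_u\|\nabla f\|^2$.

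For a symmetric tensor $T$ of order $k$, define the Appell polynomial
$$\mathcal A_T(z)=\Big\langle T,\ \nabla_v^k\,\frac{e^{\langle v,z\rangle}}{E_ue^{\langle v,z\rangle}}\Big|_{v=0}\Big\rangle .$$
For $k\ge1$, differentiation gives $E_u\mathcal A_T=0$ and $\partial_j\mathcal A_T=k\mathcal A_{T_j}$, where $T_j$ is obtained by fixing one index of $T$ at $j$. Hence $E_u\mathcal A_T^2\le k^2\sum_jE_u\mathcal A_{T_j}^2$. By induction from $k=0$,
$$E_u\mathcal A_T^2\le(k!)^2\|T\|_F^2 .$$
Since $m_i(u+v)=E_u[z_ie^{\langle v,z\rangle}]/E_ue^{\langle v,z\rangle}$ and $\operatorname{Var}_uz_i\le1$, we obtain
$$\langle T,\nabla^km_i(u)\rangle=\operatorname{Cov}_u(z_i,\mathcal A_T)\le k!\,\|T\|_F .$$
This proves (23).

*Step 2: A recursion.* For $t\ge0$, let $p_t$ and $q_t$ be the densities of $P$ and $Q$ convolved with $\mathcal N(0,tI)$. The total noise variance is now $1+t$. By rescaling, the corresponding posterior means $m_P,m_Q$ still satisfy (23), and the Hessians of $-\log p_t$ and $-\log q_t$ lie between $0$ and $I$.

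Thus the scores grow at most linearly and all their derivatives are bounded. The log-concave densities have exponential tails. These facts justify the integrations by parts and the differentiations below.

Set $h=\nabla\log(p_t/q_t)=(m_P-m_Q)/(1+t)$ and $a_k=E_{p_t}\|\nabla^kh\|_F^2$. By (23),
$$a_k\le4d(k!)^2\qquad(k\ge1). \tag{24}$$
Let $\mathcal Lf=\operatorname{tr}\nabla^2f+\langle\nabla\log p_t,\nabla f\rangle$. Integration by parts under $p_t$ gives $E\|\nabla f\|^2=-E[f\mathcal Lf]$, as well as Bochner's identity
$$E(\mathcal Lf)^2=E\|\nabla^2f\|_F^2-E\langle\nabla f,(\nabla^2\log p_t)\nabla f\rangle\le E\|\nabla^2f\|_F^2+E\|\nabla f\|^2 .$$
Sum these over the entries $f$ of $\nabla^kh$ and apply the Cauchy–Schwarz inequality. This yields
$$a_{k+1}^2\le a_k(a_{k+2}+a_{k+1}). \tag{25}$$

Suppose that $a_1>4\ell^2a_0$. Then $a_0>0$ by (25). Also by (25), the ratio $a_{k+1}/a_k$ decreases by at most 1 at each step. It therefore stays above $3\ell^2$ for $k<\ell$. Using (24) and $\ell!\le\ell^{\ell-1}$, we get
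$$a_1\le\frac{4d(\ell!)^2}{(3\ell^2)^{\ell-1}}\le12de^{-\ell}.$$
In all cases, then,
$$a_1\le4\ell^2a_0+12de^{-\ell}. \tag{26}$$

*Step 3: Heat flow.* The following identities are [14, Lemmas 1 and 2], specialized to the heat equation:
$$\frac d{dt}\mathrm{KL}(p_t\|q_t)=-\frac{a_0}2,\qquad\frac{da_0}{dt}=-a_1+2E_{p_t}\langle h,(\nabla^2\log q_t)h\rangle .$$
Put $\zeta=2de^{-\ell}$. By (26) and the Hessian bound, $a_0'\ge-6\ell^2(a_0+\zeta)$. Hence $a_0(t)+\zeta\ge(a_0(0)+\zeta)e^{-6\ell^2t}$.

Integrating up to $t_0=1/(6\ell^2)$ and using $1-e^{-1}\ge1/2$, we obtain
$$\mathrm{KL}(P\|Q)\ge\frac12\int_0^{t_0}a_0(t)\,dt\ge\frac{a_0(0)-\zeta}{24\ell^2}.$$
This is the claimed inequality. $\square$

## References

[1] O. F. Kar, G. Turhan and E. Vural, "Graph signal inference by learning narrowband spectral kernels," arXiv:2502.13686, 2025.

[2] D. Thanou, D. I. Shuman and P. Frossard, "Learning parametric dictionaries for signals on graphs," *IEEE Trans. Signal Process.*, 2014.

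[3] D. Vainsencher, S. Mannor and A. M. Bruckstein, "The sample complexity of dictionary learning," *J. Mach. Learn. Res.*, 2011.

[4] R. Gribonval, R. Jenatton, F. Bach, M. Kleinsteuber and M. Seibert, "Sample complexity of dictionary learning and other matrix factorizations," *IEEE Trans. Inf. Theory*, 2015.

[5] N. A. Mehta and A. G. Gray, "On the sample complexity of predictive sparse coding," arXiv:1202.4050, 2012.

[6] N. Perraudin and P. Vandergheynst, "Stationary signal processing on graphs," *IEEE Trans. Signal Process.*, 2017.

[7] T. Routtenberg, "Graph signal estimation with unknown topology," arXiv:2610.34070, 2026.

[8] Y. Duan and K. Wang, "Adaptive and robust multi-task learning," *Ann. Statist.*, 2023.

[9] J. Qian and J. Xu, "Multiplicative oracle inequalities for transductive learning via level-set aggregation," arXiv:2603.02043, 2026.

[10] M. M. Høgsgaard, P. Rebeschini and T. Wegel, "Aggregation with exponential weights is optimal in expectation," arXiv:2607.02247, 2026.

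[11] W. Jiang and C.-H. Zhang, "General maximum likelihood empirical Bayes estimation of normal means," *Ann. Statist.*, 2009.

[12] S. Saha and A. Guntuboyina, "On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising," *Ann. Statist.*, 2020.

[13] J. Chen and Y. Wu, "Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation," arXiv:2605.02070, 2026.

[14] A. Wibisono, "Mixing time of the proximal sampler in relative Fisher information via strong data processing inequality," arXiv:2502.05623, 2025.

[15] K. Balasubramanian and S. Kasiviswanathan, "A dimension-free bound on the Poincaré constant of isotropic log-concave measures," arXiv:2610.07728, 2026.

[16] T. Zhang, "From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation," *Ann. Statist.*, 2006.

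[17] C. Stein, *Approximate Computation of Expectations*. IMS, 1986.

[18] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[19] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, 1976.

[20] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math. 1206. Springer, 1986.

[21] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.
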